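\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\mustar}{\mu^{\star}}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\thetabar}{\overline{\theta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\pace}{\textsf{PACE}}
\newcommand{\ema}{\textsf{EMA}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}

\title{The Price of Pullback: Sharp Convex Rates for \pace\\ and the Model It Returns}
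\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \pace\ optimizer of Au and Block pulls its iterates toward their exponential moving average (\ema). For convex Lipschitz losses and \ema\ parameter $\beta$, they showed that the flat average of the iterates converges at the rate of SGD times $\sqrt{2-\beta}/\beta$. Under the same assumptions, we reduce this factor to $\sqrt{(2-\beta)/\beta}$ and prove that no smaller factor is valid. More generally, we determine the worst-case rate, including its leading constant, for every noise level and every bound on the pullback strength, uniformly as $\beta T\to\infty$. The lower bound applies to every estimator computed from the $T$ steps of the run. We also analyze the final \ema, which is the model that \pace\ returns. For $\beta T\ge\log T$, its worst-case error is asymptotically $\frac12\sqrt{\log(\beta T)}$ times that of the flat average. Finally, we extend the upper bounds to decaying averaging weights and to clipped, monotone, data-dependent pullback gains.
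\end{abstract}

\section{Introduction}

Iterate averaging is a classical way to reduce the error of stochastic gradient descent (SGD) \cite{polyak}, and several recent optimizers also use the average to steer training. Au and Block \cite{au} derived one such method, \pace, from an optimal-control problem. Each step of \pace\ adds to the gradient update a coordinate-wise pull toward an exponential moving average (\ema) of the iterates. They show that the pull can greatly reduce the limiting error on quadratics, and they report gains in language model training.

Their main theorem limits the harm that the pull can do on other losses. For any convex Lipschitz loss, the flat average of the iterates satisfies the usual SGD bound multiplied by $\sqrt{2-\beta}/\beta$, where $\beta$ is the \ema\ parameter. They expected that improving on this would require further assumptions. The factor is large, since $\beta$ is small in practice: at $\beta=T^{-1/2}$ the bound does not decrease with the horizon $T$. Moreover, the algorithm outputs the \ema, which the theorem does not cover. We therefore ask: \emph{how much does the pullback cost in the worst case, both for the flat average and for the model that is returned?}

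We answer both parts with sharp leading constants.

\begin{theorem}[Informal version of Theorems \ref{thm:flat} and \ref{thm:lower}(i)]
The factor $\sqrt{2-\beta}/\beta$ can be replaced by $\sqrt{(2-\beta)/\beta}$, and by nothing smaller. If the pullback strength is at most $c$, the optimal factor is explicit and has order $\sqrt{1+c/\beta}$. No other estimator computed from the run has a smaller leading constant.
\end{theorem}

Thus the number of steps guaranteed to reach a given accuracy falls by a factor of $1/\beta$, and a pullback of strength $O(\beta)$ costs only a constant relative to SGD. Returning the \ema\ has one further cost, which we also identify.

\begin{theorem}[Informal version of Theorems \ref{thm:ema} and \ref{thm:lower}(ii)]
Suppose $\beta T\ge\log T$. With the best constant learning rate, the worst-case error of the final \ema\ is $(\frac12+o(1))\sqrt{\log(\beta T)}$ times that of the flat average, at every pullback strength.
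\end{theorem}

In the practical version of \pace, the averaging weight and the pullback both decay like $k^{-\kappa}$, so their ratio stays bounded. Section~\ref{sec:practical} uses this to prove rates of order $T^{-1/2}$ for the flat average and $\sqrt{\log T/T}$ for the \ema, for every $\kappa\in(0,1)$, when the base optimizer is SGD and the gains are monotone.

\paragraph{Related work.} To our knowledge, the bounds in \cite{au} are the only previous guarantees for \pace\ on general convex losses. We compare with them in Section~\ref{ssec:flat}. Two other lines of work are relevant.

\paragraph{Sharp rates for SGD.} Without pullback, the $T^{-1/2}$ rate of the flat average and its optimality are classical \cite{nemirovski,drori}. The last iterate loses a logarithm \cite{shamir,harvey}, and Zamani and Glineur \cite{zamani} found its exact noiseless worst case. Recent work gives exact results for smooth and proximal SGD \cite{grimmer,condat} and determines the role of the dimension \cite{beretta}. We borrow several ideas from this literature. Our \ema\ bound uses the moving comparator of \cite{zamani}, which Liu and Zhou \cite{liu} carried over to stochastic gradients. Our hard instances build on the maximum of linear functions in \cite{nemirovski} and on the slow reverse drift in \cite{harvey,zamani}. Like those of \cite{grimmer}, they place each noise term in a new coordinate. The additional ingredient here is a two-timescale construction that captures the loss caused by the pullback.

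\paragraph{Optimizers that use an average during training.} Lookahead \cite{lookahead} and elastic averaging \cite{easgd} also couple fast and slow weights. The analyses in \cite{easgd,slowmo,li} assume smoothness. As in \cite{easgd}, we track the distances of both sequences to the optimum. Schedule-Free \cite{sf} and generalized primal averaging \cite{gpa} have nonsmooth guarantees, and they query gradients between an SGD sequence and its average. With scalar pullback, \pace\ also contains an SGD sequence (Appendix~\ref{app:kernel}). Its queries lie on the far side of that sequence from the average, outside the range those guarantees cover.

\paragraph{Notation.} Matrices are bold, $\preceq$ is the semidefinite order, $\norm{\cdot}$ is the Euclidean norm, and $\norm{v}_{\bQ}^2=v^\top\bQ v$. We write $v(i)$ for a coordinate of $v$ and $e_i$ for a standard basis vector. The letter $K$ denotes an absolute constant that may change between occurrences.

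\section{Setting and Guarantees}

In this section we fix the model, state upper bounds for the two averages, and then state lower bounds that match them. All proofs are in the appendices.

\subsection{Formal Problem Setup}

We use the assumptions of \cite{au}, with subgradients in place of gradients. Remark~\ref{rem:smooth} shows that requiring differentiability would not change the results.

\begin{assumption}\label{ass}
The loss $F:\rr^d\to\rr$ is convex and $G$-Lipschitz, and has a minimizer $\mustar$ with $\norm{\theta_1-\mustar}\le D$. The gradient estimates $g_k$ are adapted to a filtration $(\cF_k)$. Their conditional means $\bar g_k=\ee[g_k\mid\cF_{k-1}]$ satisfy $\bar g_k\in\partial F(\theta_k)$ and $\ee[\norm{g_k-\bar g_k}^2\mid\cF_{k-1}]\le\sigma^2$.
\end{assumption}

Given a learning rate $\eta>0$, a parameter $\beta\in(0,1)$ and a pullback matrix $\bC$, the stylized \pace\ update starts from $\thetahat_0=\theta_1$ and sets
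\begin{equation}\label{eq:update}
\thetahat_k=(1-\beta)\thetahat_{k-1}+\beta\theta_k,\qquad
\theta_{k+1}=\theta_k-\eta g_k+\bC(\thetahat_k-\theta_k).
\end{equation}
We allow any symmetric $\bC$ with $0\preceq\bC\preceq c\eye$, where $c\in[0,1]$. The case $c=1$ contains all the diagonal matrices treated in \cite{au}. The flat average is $\thetabar_T=T^{-1}\sum_{k=1}^T\theta_k$, and the error of a random point is $\err(\theta)=\ee[F(\theta)]-F(\mustar)$. We put $V^2=G^2+\sigma^2$ and
\begin{equation}\label{eq:constants}
\Lambda=1+\frac{1-\beta}{\beta}\,c,\qquad
\Gamma=\frac{2-\beta}{2-\beta-(1-\beta)c},\qquad
W^2=\Gamma G^2+\sigma^2 .
\end{equation}
The pullback slows the response to a constant gradient by the factor $\Lambda\in[1,1/\beta]$. It amplifies the response to a gradient of alternating sign by the factor $\Gamma\in[1,2-\beta]$. These two numbers turn out to determine the worst case.

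\subsection{Convergence Guarantee for the Flat Average}\label{ssec:flat}

The main theorem of \cite{au} states that, for a tuned learning rate,
\begin{equation}\label{eq:old}
\err(\thetabar_T)\le\frac{\sqrt{2-\beta}}{\beta}\cdot\frac{DV}{\sqrt T}.
\end{equation}
Our first result improves this for all values of the parameters.

\begin{theorem}\label{thm:flat}
Under Assumption~\ref{ass}, the update \eqref{eq:update} satisfies, for all $T\ge1$ and $\eta>0$,
\[
\err(\thetabar_T)\le\frac{\Lambda D^2}{2\eta T}+\frac{\eta W^2}{2}.
\]
In particular, $\eta=(D/W)\sqrt{\Lambda/T}$ gives
\[
\err(\thetabar_T)\le DW\sqrt{\frac{\Lambda}{T}}
\le D\sqrt{\frac{(2-\beta)G^2+\sigma^2}{\beta T}}
\le\sqrt{\frac{2-\beta}{\beta}}\cdot\frac{DV}{\sqrt T}.
\]
\end{theorem}

At $c=0$ this is the standard SGD bound. The appendix of \cite{au} refines \eqref{eq:old} in terms of $\bC$. For small $\beta$ and $\sigma=O(G)$, that refinement gives a factor of order $\beta^{-1/2}$ when $\bC=c\eye$ with $c\ge\beta$. It still gives order $\beta^{-1}$ when $\bC$ has both $0$ and $1$ on its diagonal. Theorem~\ref{thm:flat} gives orders $\sqrt{c/\beta}$ and $\beta^{-1/2}$ in these two cases.

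The argument in \cite{au} treats the distance between the iterate and the \ema\ as an error term. Our proof, in Appendix~\ref{app:upper}, uses a potential that this distance helps to decrease.

\subsection{Convergence Guarantee for the Returned \ema}

The same decrease lets us control the final \ema.

\begin{theorem}\label{thm:ema}
Under Assumption~\ref{ass}, the update \eqref{eq:update} satisfies, for all $T\ge1$ and $\eta>0$,
\[
\err(\thetahat_T)\le\Big(1+\frac{K}{\sqrt{\beta T}}\Big)\frac{\Lambda D^2}{4\eta T}
+\frac{\eta W^2}{4}\big(\log(1+\beta T)+K\big)+(1-\beta)^TGD .
\]
In particular, if $\beta T\ge\log T$ and $\eta=(D/W)\sqrt{\Lambda/(T\log(1+\beta T))}$, then as $T\to\infty$,
\[
\err(\thetahat_T)\le\Big(\frac12+o(1)\Big)DW\sqrt{\frac{\Lambda\log(\beta T)}{T}},
\]
uniformly in all other parameters.
\end{theorem}

The condition $\beta T\ge\log T$ only ensures that the \ema\ has forgotten its initialization. The proof, also in Appendix~\ref{app:upper}, compares $\theta_k$ with a point that moves gradually from $\mustar$ toward the iterates.

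\subsection{Matching Lower Bounds}

We now show that both tuned bounds have the right leading constant.

\begin{theorem}\label{thm:lower}
Fix $G,D>0$ and $\sigma\ge0$. Let $\beta\in(0,1)$ and $c\in[0,1]$, and let $\beta T$ be sufficiently large. There are a dimension $d\le4T$ and a diagonal $\bC$ with entries in $\{0,c\}$, equal to $c\eye$ if $\sigma=0$, such that the following hold for every $\eta>0$.
\begin{enumerate}
\item[(i)] For every possibly randomized estimator $\widetilde\theta$ computed from $(\theta_k,g_k,F(\theta_k))_{k\le T}$, some instance satisfying Assumption~\ref{ass} has
\[
\err(\widetilde\theta)\ge(1-o(1))\,DW\sqrt{\frac{\Lambda}{T}}.
\]
\item[(ii)] Some instance satisfying Assumption~\ref{ass} has
\[
\err(\thetahat_T)\ge\Big(\frac12-o(1)\Big)DW\sqrt{\frac{\Lambda\log(\beta T)}{T}}.
\]
\end{enumerate}
The $o(1)$ terms tend to zero as $\beta T\to\infty$, uniformly in $\beta$, $c$ and $\eta$.
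\end{theorem}

Taking $c=1$ and $\sigma=0$ shows that $\sqrt{(2-\beta)/\beta}$ is the smallest factor for which \eqref{eq:old} can hold. Part (i) also shows that the loss comes from where \pace\ queries gradients, so a different averaging rule cannot recover it.

The proof is in Appendix~\ref{app:lower}. The loss is a maximum of convex pieces, one for each step. A rapid oscillation, together with the noise, raises the current piece above the distant ones by about $\eta W^2/2$. This margin hides a slow motion in other coordinates, each of which receives a total gradient of about $W\sqrt\Lambda$ spread over many steps. The slow part uses almost none of the Lipschitz budget, yet it behaves like a classical hard instance with Lipschitz constant $W\sqrt\Lambda$.

\section{Decaying Weights and Adaptive Pullback}\label{sec:practical}

The algorithm used in the experiments of \cite{au} has a decaying averaging weight and a clipped pullback that depends on the observed gradients. With SGD as the base optimizer and an update at every step, it is \eqref{eq:update} with $\beta$ and $\bC$ replaced at step $k$ by
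\begin{equation}\label{eq:schedule}
\beta_k=k^{-\kappa},\qquad \bC_k=\min\{(k+1)^{-\kappa}\bH_k,\ \eye\}.
\end{equation}
Here $\bH_k$ is a diagonal, $\cF_k$-measurable matrix of gains, and the minimum is entrywise. In \cite{au} the gains are proportional to $1/(\sqrt{\hat v_k}+\varepsilon)$, where $\hat v_k$ is Adam's second-moment estimate. We require the gains to be nonincreasing. This holds if $\hat v_k$ is frozen, or replaced by its running maximum as in AMSGrad \cite{reddi}.

\begin{theorem}\label{thm:decay}
Fix $\kappa\in(0,1)$ and $\lambda\ge0$. Suppose Assumption~\ref{ass} holds and the schedule \eqref{eq:schedule} is used with $\lambda\eye\succeq\bH_1\succeq\bH_2\succeq\dots\succeq0$ almost surely. Then, as $T\to\infty$,
\begin{align*}
\err(\thetabar_T)&\le(1+o(1))\,DV\sqrt{\frac{1+\lambda}{T}}
&&\text{for }\eta=\frac DV\sqrt{\frac{1+\lambda}{T}},\\
\err(\thetahat_T)&\le\Big(\frac12+o(1)\Big)DV\sqrt{\frac{(1+\lambda)(1-\kappa)\log T}{T}}
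&&\text{for }\eta=\frac DV\sqrt{\frac{1+\lambda}{(1-\kappa)T\log T}}.
\end{align*}
\end{theorem}

Although $\beta_k\to0$, the pullback costs at most the factor $\sqrt{1+\lambda}$. The gain $\bH_k$ may depend on the current gradient $g_k$, as it does in \cite{au}. The proof is in Appendix~\ref{app:decay}.

\section{Discussion}

We have determined the worst-case error of stylized \pace\ on convex Lipschitz losses to leading order. For both averages, the pullback replaces the quantity $G^2+\sigma^2$ in the SGD rate by $\Lambda(\Gamma G^2+\sigma^2)$. Up to a constant, its cost is therefore set by the ratio $c/\beta$.

\paragraph{Limitations.} Like \eqref{eq:old}, our results concern a constant learning rate, and they do not cover momentum or a preconditioned gradient step. The lower bounds need $\beta T\to\infty$ and dimension of order $T$. When $\sigma>0$ they show sharpness over the class $0\preceq\bC\preceq c\eye$, and a particular matrix in that class may do better. We prove no lower bound for the schedule \eqref{eq:schedule}.

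\paragraph{Future Work.} It would be useful to know whether Theorem~\ref{thm:decay} survives when the gains are not monotone, as with the unmodified Adam estimate. Another question is how much of the factor $\sqrt\Lambda$ a learning rate schedule can remove.

\appendix

\section{Technical Preliminaries}

This appendix proves two facts about the update. The first underlies the upper bounds, and the second underlies the lower bounds.

\subsection{A Potential Function}\label{app:potential}

Here and in Appendix~\ref{app:general} we work in a more general setting. Step $k$ of \eqref{eq:update} uses a deterministic $\beta_k\in(0,1)$ and a symmetric $\cF_k$-measurable matrix $0\preceq\bC_k\preceq c_k\eye$, where $c_k\le1$ is deterministic. The initial pair $(\theta_1,\thetahat_0)$ is any square-integrable $\cF_0$-measurable pair. We let $\Gamma$ be any number with
\[
\Gamma\ge\frac{2-\beta_k}{2-\beta_k-(1-\beta_k)c_k}\quad\text{for all }k.
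\]
We set $W^2=\Gamma G^2+\sigma^2$ if the $\bC_k$ are deterministic, and $W^2=\Gamma V^2$ otherwise.

With $\bQ_k=\frac{1-\beta_k}{\beta_k}\bC_k$ and $\Delta_k=\theta_k-\thetahat_{k-1}$, the update reads
\begin{equation}\label{eq:sym}
\thetahat_k=\thetahat_{k-1}+\beta_k\Delta_k,\qquad
\theta_{k+1}=\theta_k-\eta g_k-\beta_k\bQ_k\Delta_k .
\end{equation}
The potentials before and after step $k$ are
\[
E_k(u)=\norm{\theta_k-u}^2+\norm{\thetahat_{k-1}-u}_{\bQ_k}^2,\qquad
E_k^+(u)=\norm{\theta_{k+1}-u}^2+\norm{\thetahat_k-u}_{\bQ_k}^2 .
\]

\begin{lemma}\label{lem:step}
For $\tau\in[0,1)$ and every square-integrable $\cF_{k-1}$-measurable $u$,
\[
2\eta\,\ee[F(\theta_k)-F(u)]\le\ee\big[E_k(u)-E_k^+(u)-\tau\beta_k\norm{\Delta_k}_{\bQ_k}^2\big]+\frac{\eta^2W^2}{1-\tau}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$. Expanding both squares with \eqref{eq:sym} gives
\begin{equation}\label{eq:identity}
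E^+(u)-E(u)=-2\eta\inprod{g}{\theta-u}-(2-\beta)\beta\norm{\Delta}_{\bQ}^2+\norm{\eta g+\beta\bQ\Delta}^2 .
\end{equation}
Let $\nu=(1-\beta)c$. Then $\norm{\beta\bQ\Delta}^2\le\nu\beta\norm{\Delta}_{\bQ}^2$ and $2-\beta-\nu\ge1$. Hence $t=\nu/(2-\beta-\tau)$ lies in $[0,1)$, and
\[
\frac1{1-t}=\frac{2-\beta-\tau}{2-\beta-\nu-\tau}\le\frac{2-\beta}{(2-\beta-\nu)(1-\tau)}\le\frac{\Gamma}{1-\tau}.
\]
The inequality $\norm{x+y}^2\le\norm{x}^2/(1-t)+\norm{y}^2/t$ now shows that, for every vector $v$,
\begin{equation}\label{eq:young}
\norm{\eta v+\beta\bQ\Delta}^2\le\frac{\Gamma\eta^2\norm{v}^2}{1-\tau}+(2-\beta-\tau)\beta\norm{\Delta}_{\bQ}^2 .
\end{equation}
(If $\nu=0$ then $\bQ=0$ and \eqref{eq:young} is immediate.) In general we apply \eqref{eq:young} with $v=g$ and use $\ee\norm{g}^2\le V^2$. If $\bC$ is deterministic, then
\[
\ee\norm{\eta g+\beta\bQ\Delta}^2\le\ee\norm{\eta\bar g+\beta\bQ\Delta}^2+\eta^2\sigma^2,
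\]
and we apply \eqref{eq:young} with $v=\bar g$ instead. In both cases the claim follows from \eqref{eq:identity}, because $\ee\inprod{g}{\theta-u}=\ee\inprod{\bar g}{\theta-u}\ge\ee[F(\theta)-F(u)]$.
\end{proof}

\subsection{The Response to Past Gradients}\label{app:kernel}

We return to the update \eqref{eq:update} with fixed parameters and diagonal $\bC$. Put $p=1/\Lambda\in[\beta,1]$ and $\rho=1-\beta\Lambda\in[0,1)$, with the convention $0^0=1$.

\begin{lemma}\label{lem:kernel}
In any coordinate with pullback strength $c$,
\[
\theta_k=\theta_1-\eta\sum_{j<k}h_{k-1-j}\,g_j,\qquad\text{where }h_n=p+(1-p)\rho^n\in[p,1].
\]
Any $m$ terms of the sequence $(h_n)$ have sum at most $p(m+1/\beta)$. The constant $\Gamma$ of \eqref{eq:constants} equals $p+2(1-p)/(1+\rho)$.
\end{lemma}

\begin{proof}
Let $X_k=p\theta_k+(1-p)\thetahat_{k-1}$, which is the auxiliary sequence of \cite{au}. From \eqref{eq:sym} we get $X_{k+1}=X_k-\eta pg_k$ and $\Delta_{k+1}=\rho\Delta_k-\eta g_k$, with $X_1=\theta_1$ and $\Delta_1=0$. The formula follows from $\theta_k=X_k+(1-p)\Delta_k$. The second claim holds because $\sum_n\rho^n=p/\beta$. For the third, both expressions equal $(2-\beta)/(1+\rho)$.
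\end{proof}

\section{Proofs of Convergence Results}\label{app:upper}

We prove one result for general schedules and deduce Theorems \ref{thm:flat}, \ref{thm:ema} and \ref{thm:decay} from it.

\subsection{A Bound for General Schedules}\label{app:general}

In the setting of Appendix~\ref{app:potential}, let $f_k=\err(\theta_k)\ge0$. For $1\le k\le T$, let $\pi_k=\beta_k\prod_{j=k+1}^T(1-\beta_j)$ be the weight of $\theta_k$ in $\thetahat_T$. By convexity,
\begin{equation}\label{eq:jensen}
\err(\thetabar_T)\le\frac1T\sum_{k=1}^Tf_k,\qquad
\err(\thetahat_T)\le\sum_{k=1}^T\pi_kf_k+\err(\thetahat_0)\prod_{k=1}^T(1-\beta_k).
\end{equation}

\begin{proposition}\label{prop:general}
Suppose there are deterministic $\zeta_1\ge\dots\ge\zeta_T\ge1$ with $\zeta_{k+1}\bQ_{k+1}\preceq\zeta_k\bQ_k$ almost surely for $k<T$. Let $R^2=\ee[E_1(\mustar)]$. Then
\begin{equation}\label{eq:genflat}
\frac1T\sum_{k=1}^Tf_k\le\zeta_1\Big[\frac{R^2}{2\eta T}+\frac{\eta W^2}2\Big].
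\end{equation}
Suppose also that some $\beta\in(0,1)$ satisfies $\zeta_k\beta\le\beta_k$ and $\pi_k\le\beta e^{-\beta(T-k)/2}$ for all $k\le T$. Then
\begin{equation}\label{eq:genema}
\sum_{k=1}^T\pi_kf_k\le\zeta_1\Big[\Big(1+\frac K{\sqrt{\beta T}}\Big)\frac{R^2}{4\eta T}+\frac{\eta W^2}4\big(\log(1+\beta T)+K\big)\Big].
\end{equation}
\end{proposition}

\begin{proof}
The hypothesis on $\zeta_k$ gives
\begin{equation}\label{eq:monotone}
\zeta_{k+1}E_{k+1}(u)\le\zeta_kE_k^+(u)\qquad\text{for all }u\text{ and }k<T.
\end{equation}
Apply Lemma~\ref{lem:step} with $u=\mustar$ and $\tau=0$, multiply by $\zeta_k$, and sum over $k$. The potentials telescope by \eqref{eq:monotone}, which proves \eqref{eq:genflat}. We prove \eqref{eq:genema} in four steps.

\medskip\noindent\emph{Step 1: weights.} Let $r_k=\beta(T-k)$. Define $A_T=1$ and, for $k=T,\dots,1$,
\[
A_{k-1}=\begin{cases}A_k&\text{if }r_k<16,\\[2pt]
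A_k+\beta\big(2-\frac{7}{4\sqrt{A_k}}\big)&\text{if }r_k\ge16.\end{cases}
\]
Then $1\le A_k\le1+2r_k$, and $A_k=1$ when $r_k<16$. Since $(1+2r)^{3/2}e^{-r/2}\le1/8$ for $r\ge16$,
\begin{equation}\label{eq:pismall}
\pi_k\le\frac{\beta}{8A_k^{3/2}}\qquad\text{when }r_k\ge16 .
\end{equation}
The weights $w_k=\zeta_k\beta/A_k$ therefore satisfy $\pi_k\le w_k\le\beta_k/A_k\le\beta_k$ for all $1\le k\le T$. Put $\Pi_k=\sum_{j=k}^T\pi_j$ and $\gamma_k=(w_k-\pi_k)/\Pi_k$. We have $1-\Pi_k=\pi_k(1-\beta_k)/\beta_k$, so $w_k(1-\Pi_k)\le\pi_k$. Hence
\begin{equation}\label{eq:gamma}
0\le w_k-\pi_k\le\gamma_k\le w_k .
\end{equation}

\medskip\noindent\emph{Step 2: comparators.} Let $u_0=\mustar$ and $u_k=(u_{k-1}+\gamma_k\theta_k)/(1+\gamma_k)$, which is $\cF_{k-1}$-measurable. Write $U_k=\err(u_k)$. Convexity gives $\gamma_k(f_k-U_k)\ge U_k-U_{k-1}$. Since $w_k=\pi_k+\Pi_k\gamma_k$,
\[
w_k(f_k-U_k)\ge\pi_kf_k+\Pi_{k+1}U_k-\Pi_kU_{k-1}.
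\]
Summing, and using $U_0=\Pi_{T+1}=0$, we obtain
\begin{equation}\label{eq:convert}
\sum_{k=1}^T\pi_kf_k\le\sum_{k=1}^Tw_k(f_k-U_k).
\end{equation}

\medskip\noindent\emph{Step 3: moving the comparator.} Put $\varepsilon_k=3/(2\sqrt{A_k})$ and $\tau_k=2/(3\sqrt{A_k})$. By the definition of $u_k$,
\[
(1+\gamma_k)(\theta_k-u_k)=\theta_k-u_{k-1},\qquad
(1+\gamma_k)(\thetahat_{k-1}-u_k)=\thetahat_{k-1}-u_{k-1}-\gamma_k\Delta_k .
\]
We use Young's inequality in the form $\norm{x-\gamma\Delta}_{\bQ}^2\le(1+\varepsilon\gamma)(\norm{x}_{\bQ}^2+\frac\gamma\varepsilon\norm{\Delta}_{\bQ}^2)$, together with $(1+\varepsilon\gamma)(1+(2-\varepsilon)\gamma)\le(1+\gamma)^2$. As $\varepsilon_k<2$, these give
\[
E_k(u_k)\le\frac{E_k(u_{k-1})}{1+(2-\varepsilon_k)\gamma_k}+\frac{\gamma_k}{\varepsilon_k}\norm{\Delta_k}_{\bQ_k}^2 .
\]
By \eqref{eq:gamma}, $\gamma_k/\varepsilon_k\le\beta_k/(A_k\varepsilon_k)=\tau_k\beta_k$. We also have $1+(2-\varepsilon_k)\gamma_k\ge A_{k-1}/A_k$. This is clear when $r_k<16$. When $r_k\ge16$, \eqref{eq:pismall} and \eqref{eq:gamma} give
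\[
(2-\varepsilon_k)\gamma_k\ge\Big(2-\frac3{2\sqrt{A_k}}\Big)\Big(1-\frac1{8\sqrt{A_k}}\Big)\frac\beta{A_k}\ge\frac{A_{k-1}-A_k}{A_k}.
\]
Thus $E_k(u_k)\le(A_k/A_{k-1})E_k(u_{k-1})+\tau_k\beta_k\norm{\Delta_k}_{\bQ_k}^2$. The last term cancels against the negative term in Lemma~\ref{lem:step}, applied with $u=u_k$ and $\tau=\tau_k$. After multiplying by $w_k$ we get
\[
2\eta w_k(f_k-U_k)\le\frac{\beta\zeta_k}{A_{k-1}}\ee[E_k(u_{k-1})]-\frac{\beta\zeta_k}{A_k}\ee[E_k^+(u_k)]+\frac{w_k\eta^2W^2}{1-\tau_k}.
\]
This telescopes by \eqref{eq:monotone}. Since $\tau_k\le2/3$, we have $1/(1-\tau_k)\le1+3\tau_k$, and \eqref{eq:convert} yields
\begin{equation}\label{eq:almost}
\sum_{k=1}^T\pi_kf_k\le\zeta_1\Big[\frac{\beta R^2}{2\eta A_0}+\frac{\eta W^2}2\sum_{k=1}^T\frac\beta{A_k}\Big(1+\frac2{\sqrt{A_k}}\Big)\Big].
\end{equation}

\medskip\noindent\emph{Step 4: the size of $A_k$.} At most $17/\beta$ of the increments $A_{j-1}-A_j$ vanish, and the others are at least $\beta/4$. So $A_k\ge1+\max\{r_k-17,0\}/4\ge(1+r_k)/18$. Substituting this into the recursion gives
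\[
A_k\ge2(r_k-17)-K\sum_{j=k+1}^T\frac\beta{\sqrt{1+r_j}}\ge2(1+r_k)-K\sqrt{1+r_k}.
\]
The two lower bounds together imply, for $0\le k\le T$,
\[
\frac1{A_k}\Big(1+\frac2{\sqrt{A_k}}\Big)\le\frac1{2(1+r_k)}+\frac K{(1+r_k)^{3/2}} .
\]
At $k=0$ this gives $\beta/A_0\le(1+K/\sqrt{\beta T})/(2T)$. Comparison with an integral bounds the sum on the right of \eqref{eq:almost} by $\frac12\log(1+\beta T)+K$. This proves \eqref{eq:genema}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:flat} and \ref{thm:ema}}

For the update \eqref{eq:update}, the matrix $\bQ_k$ is constant and $\bQ_k\preceq(\Lambda-1)\eye$. Hence we may take $\zeta_k=1$, and $R^2\le\Lambda D^2$. Also $\pi_k=\beta(1-\beta)^{T-k}\le\beta e^{-\beta(T-k)/2}$ and $\err(\thetahat_0)\le GD$. Proposition~\ref{prop:general} and \eqref{eq:jensen} give the first bound in each theorem. The tuned bounds follow by substitution. For Theorem~\ref{thm:flat} we use $\Lambda\le1/\beta$ and $\Gamma\le2-\beta$. For Theorem~\ref{thm:ema} we use that $(1-\beta)^T\le1/T$ when $\beta T\ge\log T$. \qed

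\subsection{Proof of Theorem \ref{thm:decay}}\label{app:decay}

Let $q_k=(k^\kappa-1)/(k+1)^\kappa$, which increases to $1$. Fix $\delta>0$. Choose $n\ge2$, depending only on $\kappa$, $\lambda$ and $\delta$, so that the following hold for $k\ge n$:
\begin{itemize}
\item $c_k:=\lambda(k+1)^{-\kappa}\le1$, and $\Gamma=1+\delta$ satisfies the requirement of Appendix~\ref{app:potential};
\item $q_k\ge1/(1+\delta)$, and $\beta_kq_k=(1-k^{-\kappa})(k+1)^{-\kappa}$ is nonincreasing;
\item $(k+1)^\kappa-k^\kappa\le1/2$.
\end{itemize}
We apply Proposition~\ref{prop:general} to steps $n,\dots,T$, with $\zeta_k=q_T/q_k\le1+\delta$ and $\beta=T^{-\kappa}$. No clipping occurs in these steps, so $\zeta_k\bQ_k=q_T\bH_k$ is nonincreasing. The second condition gives $\zeta_k\beta\le\beta_k$. The required bound on $\pi_k$ follows from $\pi_T=\beta$ and
\[
\frac{\pi_k}{\pi_{k+1}}=\frac{(k+1)^\kappa-1}{k^\kappa}\le1-\frac1{2k^\kappa}\le e^{-\beta/2}.
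\]

It remains to control the first $n$ steps. Apart from the gradient term, the update takes convex combinations in each coordinate. By induction, coordinate $i$ of $\theta_k$ and of $\thetahat_k$ is within $\eta\sum_{j<k}|g_j(i)|$ of $\theta_1(i)$. For $k\le n$, both points are therefore within $\eta nV=o(1)$ of $\theta_1$ in $L^2$. It follows that $\ee[E_n(\mustar)]\le(1+\lambda)D^2+o(1)$, and that the steps before $n$ contribute $O(1/T)$ to $\err(\thetabar_T)$. The point $\thetahat_{n-1}$ has bounded error, and its weight in $\thetahat_T$ is at most $e^{-\beta(T-n+1)}=o(1/T)$.

Finally, $W^2\le(1+\delta)V^2$ and $\log(1+\beta(T-n+1))=(1-\kappa+o(1))\log T$. Substituting the two learning rates in \eqref{eq:genflat} and \eqref{eq:genema} gives the claimed bounds up to a factor $(1+\delta)^2+o(1)$. Since $\delta$ was arbitrary, the theorem follows. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

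We first prescribe the gradients. We then check that they are valid stochastic subgradients of a maximum of convex pieces, and finally deduce Theorem~\ref{thm:lower}. Throughout, $\Lambda,\Gamma,W$ are as in \eqref{eq:constants}, and $p,\rho,h_n$ are as in Lemma~\ref{lem:kernel}. Asymptotic notation refers to $\beta T\to\infty$ with $\sigma/G$ fixed.

\subsection{The Construction}

Set
\[
L=2\lceil\log(\beta T)\rceil,\qquad
M=\Big\lceil\frac{4L^2W^2}{\beta G^2}\Big\rceil,\qquad
S=W\sqrt{\Lambda(1-8/L)},\qquad s=\frac SM .
\]
Since $G^2\le W^2\le2G^2+\sigma^2$, we have $M=O(L^2/\beta)$ and $LM=o(T)$. We assume that $L\ge10$ and $2LM<T$. The definitions and $p\ge\beta$ give
\begin{equation}\label{eq:params}
pS^2=W^2\Big(1-\frac8L\Big),\qquad \beta M\ge4L^2,\qquad s^2M\le\frac{G^2}{4L^2},\qquad 2L+\frac1\beta\le\frac ML .
\end{equation}

Write $\theta=(x,y,z,\omega)\in\rr^T\times\rr^T\times\rr^{T+M}\times\rr$ and let $\theta_1=0$. The pullback strength is $0$ on the block $y$ and $c$ elsewhere. If $\sigma=0$ we delete the block $y$. The dimension is at most $4T$.

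The pieces are indexed by $\cJ=\{1,\dots,T\}\cup\{\infty\}$. Their fast parts are $\phi_\infty=0$ and
\[
\phi_j(x,y)=\frac G{\sqrt L}\sum_{i=j-L+1}^{j}(-1)^{j-i}x(i)+\frac\sigma L\sum_{i=j-L}^{j-1}|y(i)|\qquad(j\le T),
\]
where terms with $i<1$ are omitted. Their slow parts depend on a drift vector $a\in\rr^{T+M}$. For part (i) of the theorem we take $a=0$. For part (ii) we take
\begin{equation}\label{eq:drift}
a(i)=\frac{S}{2(T-i)}\quad\text{if }M<i\le T-LM,\qquad a(i)=0\quad\text{otherwise}.
\end{equation}
In both cases $0\le a(i)\le s/L$. With $j'=\max\{j-2L,0\}+1$, let $v_\infty=a$ and
\[
v_j=\sum_{i<j'}a(i)e_i-s\sum_{i=j'}^{j'+M-1}e_i\qquad(j\le T).
\]
The pieces and the prescribed gradients are
\begin{equation}\label{eq:oracle}
\ell_j(\theta)=\phi_j(x,y)+\inprod{v_j}{z},\qquad
g_k=\nabla\ell_k(\theta_k)+(0,\sigma\xi_ke_k,0,0),
\end{equation}
where the $\xi_k$ are independent uniform signs. The proof of Lemma~\ref{lem:fast} shows that $\ell_k$ is affine near $\theta_k$, so the gradient exists. Each $\ell_j$ is convex and positively homogeneous. The trajectory for learning rate $\eta$ is therefore $\eta$ times the trajectory for learning rate $1$.

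\subsection{The Current Piece Is Maximal}

In this subsection $\eta=1$, $k\le T$, $j\in\cJ$, and $\theta_k=(x_k,y_k,z_k,\omega_k)$. All statements hold for every value of the signs. Let $\gap(j,k)=\phi_k(x_k,y_k)-\phi_j(x_k,y_k)$.

\begin{lemma}\label{lem:fast}
The fast parts satisfy the following.
\begin{enumerate}
\item[(a)] $\gap(j,k)\ge0$, with strict inequality if $j<k$.
\item[(b)] If $k>L$ and $|j-k|\ge L$, then $\gap(j,k)\ge\frac{W^2}2(1-4/L)$.
\item[(c)] If $k>L$ and $j\ne k$, then $\gap(j,k)\ge\beta G^2/(2L)$.
\item[(d)] If $k\ge2$ and $j\ge k+L$, then $\gap(j,k)\ge G^2/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The block $y$.} Coordinate $i$ jumps to $-\sigma\xi_i$ at step $i$, returns to zero in the next $L$ steps by equal amounts, and then stays there. So $y_k$ is nonzero exactly on the coordinates that appear in $\phi_k$. The $y$-term of $\phi_j(x_k,y_k)$ is thus largest at $j=k$, and it vanishes for $|j-k|\ge L$. For $j=k>L$ it equals $\frac{\sigma^2}{L}\sum_{n=0}^{L-1}(1-n/L)\ge\sigma^2/2$.

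\emph{The block $x$.} Coordinate $i$ receives the gradient $(-1)^nG/\sqrt L$ at step $i+n$ for $0\le n<L$, and zero at other steps. Define
\[
t_n=\sum_{l=0}^{n-1}(-1)^lh_l=p\,\mathbf 1\{n\text{ odd}\}+(1-p)\frac{1-(-\rho)^n}{1+\rho}\ge0 .
\]
Since $L$ is even, Lemma~\ref{lem:kernel} gives $x_k(i)=G\psi_{k-i}/\sqrt L$, where
\[
\psi_n=0\ \ (n\le0),\qquad\psi_n=(-1)^nt_n\ \ (0\le n\le L),\qquad\psi_n=\rho^{n-L}t_L\ \ (n\ge L).
\]
The formula for $t_n$ and the expression for $\Gamma$ in Lemma~\ref{lem:kernel} give
\[
t_0=0,\qquad t_1=1,\qquad t_{L-1}\ge\frac12,\qquad t_L\le1-p,\qquad\sum_{n=0}^{L-1}t_n\ge\frac{\Gamma L}2-1 .
\]
The $x$-term of $\phi_j(x_k,y_k)$ is $G^2J(j,k)/L$, where $J(\infty,k)=0$ and, for finite $j$,
\[
J(j,k)=\sum_{n=k-j}^{\min\{k,\,k-j+L\}-1}(-1)^{n-(k-j)}\psi_n .
\]
In particular, $J(k,k)=\sum_{n=0}^{\min\{k,L\}-1}t_n$. This is at least $1$ if $k\ge2$, and at least $\Gamma L/2-1$ if $k>L$. We compare $J(j,k)$ with it in three cases.
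\begin{itemize}
\item Let $j>k$. Then $J(j,k)\le\sum_{0\le n<\min\{k,\,k-j+L\}}t_n\le J(k,k)$. If $k>L$, the middle sum omits $t_{L-1}$, so $J(j,k)\le J(k,k)-1/2$. If $j\ge k+L$, then $J(j,k)=0$.
\item Let $j=k-1$. Every term of $J(j,k)$ is $-t_n$ for some $n\le L$, so $J(j,k)\le0\le J(k,k)-1$.
\item Let $j\le k-2$. The terms with $n<L$ have $n\ge2$, so their sum is at most $J(k,k)-1$. There are no such terms if $j\le k-L$. The terms with $n\ge L$ alternate in sign and have nonincreasing magnitudes, so their sum is at most $t_L\le1-p$. Hence $J(j,k)\le J(k,k)-p\le J(k,k)-\beta$, and $J(j,k)\le1$ if $j\le k-L$.
\end{itemize}
These cases prove (a), (c) and (d). In the situation of (b) they give
\[
\gap(j,k)\ge\frac{G^2}L\Big(\frac{\Gamma L}2-2\Big)+\frac{\sigma^2}2=\frac{W^2}2-\frac{2G^2}L\ge\frac{W^2}2\Big(1-\frac4L\Big).\qedhere
\]
\end{proof}

The slow parts may favor another piece, but only by less than these gaps.

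\begin{lemma}\label{lem:slow}
The slow parts satisfy the following.
\begin{enumerate}
\item[(a)] $\norm{v_j}\le G/L$, and $z_k$ has nonnegative coordinates. If $a(i)>0$ and $k\ge i+2L$, then $z_k(i)\ge\frac{pS}2(1-1/L)$.
\item[(b)] $\inprod{v_j-v_k}{z_k}\le\frac{W^2}2(1-5/L)$.
\item[(c)] If $|j-k|<L$, then $\inprod{v_j-v_k}{z_k}\le\beta G^2/(4L)$.
\item[(d)] If $k\le L$, then $\inprod{v_j-v_k}{z_k}\le G^2/(4L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\norm{a}^2\le S^2/(4(LM-1))\le s^2M$. So $\norm{v_j}^2\le2s^2M\le G^2/L^2$ by \eqref{eq:params}. Say that coordinate $i$ is \emph{pushed} at step $l$ if $l'\le i<l'+M$, in which case its gradient is $-s$. If $a(i)=0$, all its gradients are nonpositive, so $z_k(i)\ge0$. If $a(i)>0$, then $i>M$. The coordinate is then pushed at exactly the $M$ steps ending with step $i+2L-1$, and its gradient is $a(i)$ afterward. So $z_k(i)\ge0$ for $k<i+2L$. For $i+2L\le k\le T$, Lemma~\ref{lem:kernel} gives
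\[
z_k(i)\ge pS-a(i)\,p\Big(T-i+\frac1\beta\Big)=\frac{pS}2\Big(1-\frac1{\beta(T-i)}\Big)\ge\frac{pS}2\Big(1-\frac1L\Big).
\]

Before turning to the other parts, we bound $z_k$ from above. We have $z_k(i)=0$ for $i\ge k'+M$. The map $l\mapsto l'$ takes the value $1$ exactly $2L$ times and every larger value once. So each coordinate is pushed at most $M+2L$ times in total. For $0\le n<M$, coordinate $k'+M-1-n$ is pushed at most $n+2L$ times before step $k$. The drift only decreases $z_k$, so Lemma~\ref{lem:kernel} and \eqref{eq:params} give
\begin{equation}\label{eq:zbounds}
\max_iz_k(i)\le pS\Big(1+\frac1L\Big),\qquad
\sum_{i=k'}^{k'+M-1}z_k(i)\le sp\sum_{n=0}^{M-1}\Big(n+\frac ML\Big)\le\frac{pSM}2\Big(1+\frac2L\Big).
\end{equation}

(b) Since $v_j\le a$ and $z_k\ge0$ coordinate-wise,
\begin{equation}\label{eq:window}
\inprod{v_j-v_k}{z_k}\le\inprod{a-v_k}{z_k}=\sum_{i=k'}^{k'+M-1}(a(i)+s)z_k(i).
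\end{equation}
By \eqref{eq:zbounds} and \eqref{eq:params}, this is at most
\[
\frac{W^2}2\Big(1-\frac8L\Big)\Big(1+\frac1L\Big)\Big(1+\frac2L\Big)\le\frac{W^2}2\Big(1-\frac5L\Big).
\]

(c) The difference $v_{l+1}-v_l$ is either zero or $(a(l')+s)e_{l'}-se_{l'+M}$. Its two entries have opposite signs and $z_k\ge0$, so
\[
|\inprod{v_{l+1}-v_l}{z_k}|\le s\Big(1+\frac1L\Big)\max_iz_k(i)\le\frac{pS^2}M\Big(1+\frac1L\Big)^2\le\frac{W^2}M\le\frac{\beta G^2}{4L^2}.
\]
Summing fewer than $L$ such terms proves the claim.

(d) Here $k'=1$. For $i\le M$ we have $a(i)=0$ and $z_k(i)\le sL$. So the sum in \eqref{eq:window} is at most $s^2ML\le G^2/(4L)$.
\end{proof}

\begin{lemma}\label{lem:active}
We have $\ell_k(\theta_k)\ge\ell_j(\theta_k)$, with strict inequality if $j<k$. Also $\ell_k(\theta_k)\ge0$.
\end{lemma}

\begin{proof}
The difference equals $\gap(j,k)-\inprod{v_j-v_k}{z_k}$. If $k>L$ and $j\ne k$, it is positive by parts (b) and (c) of the two lemmas. If $k\le L$ and $j\le2L$, then $v_j=v_k$ and Lemma~\ref{lem:fast}(a) applies. If $2\le k\le L$ and $j>2L$, we use part (d) of the two lemmas. If $k=1$, every piece vanishes at $\theta_1=0$. The last claim follows from $\ell_\infty(\theta_k)=\inprod{a}{z_k}\ge0$.
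\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By homogeneity, Lemma~\ref{lem:active} holds for every $\eta>0$. The losses below are $G'$-Lipschitz, where
\[
G'=\big(G^2+\sigma^2/L+2G^2/L^2\big)^{1/2}=(1+o(1))G .
\]
This suffices. Given $\eta$, take the instance built for learning rate $\eta G/G'$ and multiply its loss and gradients by $G/G'$. At learning rate $\eta$ the new instance has the same trajectory, it satisfies Assumption~\ref{ass}, and its errors are multiplied by $1-o(1)$.

\begin{proof}[Proof of part (i)]
Take $a=0$ and $\epsilon=DS/\sqrt{T+2M}$, and consider the two losses
\[
F_\pm(\theta)=\max\Big\{-\epsilon,\ \pm G\omega,\ \max_{j\le T}\ell_j(\theta)\Big\}.
\]
The gradients \eqref{eq:oracle} keep $\omega_k=0$. By Lemma~\ref{lem:active}, the piece $\ell_k$ attains the maximum at $\theta_k$ for both losses. So \eqref{eq:oracle} is a valid oracle for both, and the record $(\theta_k,g_k,F_\pm(\theta_k))_{k\le T}$ does not depend on the choice of sign.

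Let $\mustar_\pm=(0,0,(\epsilon/S)\mathbf 1,\mp\epsilon/G)$, where $\mathbf 1$ is the all-ones vector. For $j\le T$ we have $\ell_j(\mustar_\pm)=-sM\epsilon/S=-\epsilon$. Hence $\mustar_\pm$ minimizes $F_\pm$, with value $-\epsilon$. By \eqref{eq:params}, $S^2\le MG^2$, so
\[
\norm{\mustar_\pm}^2=\frac{\epsilon^2}{S^2}\Big(T+M+\frac{S^2}{G^2}\Big)\le D^2 .
\]
At every point $F_++F_-\ge0$, and $\widetilde\theta$ has the same law under the two losses. Its two errors therefore sum to at least $2\epsilon$. One of them is at least $\epsilon=(1-o(1))DW\sqrt{\Lambda/T}$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Take $a$ as in \eqref{eq:drift}. Let $N=p(T+1/\beta)$ and $\epsilon=\min\{G/L,\ D/(2\eta N)\}$, and consider
\[
F(\theta)=\max\Big\{0,\ \epsilon(D-\omega)+\max_{j\in\cJ}\ell_j(\theta)\Big\}.
\]
This loss attains its minimum value $0$ at $\mustar=(0,0,0,D)$. We use the gradients \eqref{eq:oracle} with $-\epsilon$ in the last coordinate. Lemma~\ref{lem:kernel} gives $\omega_k\le\eta\epsilon N\le D/2$. With Lemma~\ref{lem:active}, this shows that the piece with $j=k$ attains the maximum at $\theta_k$, so the oracle is valid.

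The point $\thetahat_T$ is a convex combination of $\theta_1,\dots,\theta_T$. Write $\widehat z_T$ for its $z$-block. The piece $j=\infty$ gives
\[
F(\thetahat_T)\ge\frac{\epsilon D}2+\inprod{a}{\widehat z_T}.
\]
The steps $k\ge T-M$ have total weight $1-(1-\beta)^{M+1}\ge1-1/L$ in $\thetahat_T$. They satisfy $k\ge i+2L$ whenever $a(i)>0$. So Lemma~\ref{lem:slow}(a), scaled by $\eta$, yields
\[
\inprod{a}{\widehat z_T}\ge\Big(1-\frac1L\Big)^2\frac{\eta pS^2}4\sum_{n=LM}^{T-M-1}\frac1n
\ge\Big(1-\frac1L\Big)^2\frac{\eta pS^2}4\log\frac{T-M}{LM}.
\]
Since $LM=O(L^3/\beta)$ and $L=O(\log(\beta T))$, we conclude that
\[
F(\thetahat_T)\ge\frac{\epsilon D}2+(1-o(1))\frac{\eta W^2}4\log(\beta T).
\]
If $\epsilon=D/(2\eta N)$, the first term is $(1-o(1))\Lambda D^2/(4\eta T)$, and the claim follows from the inequality of arithmetic and geometric means. If $\epsilon=G/L$, the first term is $GD/(2L)$. For large $\beta T$ this exceeds $DW\sqrt{\log(\beta T)/(\beta T)}$, which is larger than the claimed bound because $\Lambda\le1/\beta$.
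\end{proof}

\begin{remark}\label{rem:smooth}
The hard instances do not rely on an oracle with memory or on a choice among subgradients. First, the last nonzero coordinate of $x_k$ is $k-1$, so the oracle can read $k$ from the query point.

Second, lower each $\ell_j$ with $j\le T$ by $j\delta$, and lower $\ell_\infty$ and $\pm G\omega$ by $(T+1)\delta$. For small $\delta>0$, Lemma~\ref{lem:active} makes piece $k$ the unique maximizer at each of the finitely many possible values of $\theta_k$. The loss is then affine near those points and constant near its minimizer. Convolution with a symmetric mollifier of small radius gives an infinitely differentiable convex loss with the same Lipschitz bound, minimizer and trajectories. The errors change by an arbitrarily small amount, so Theorem~\ref{thm:lower} also holds for differentiable losses.
\end{remark}

\end{document}
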